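# LEARNING FLOW MAPS OF LOW-RANK GAUSSIAN MIXTURES: FROM ONE POSTERIOR ESTIMATE TO A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proved that minimizing the empirical transport loss over an Euler residual network learns the flow map of a low-rank Gaussian mixture, at a cost polynomial in the rank and the latent dimension. We give a short, self-contained proof of this theorem under the same assumptions. The main difficulty is to control denoiser derivatives at the network's internal states, whose laws are unknown. We resolve it with one estimate that holds at every small perturbation of pure Gaussian noise. The estimate follows from a Gaussian integral and Jensen's inequality, and its proof never refers to a mixture component. The argument also lowers the sample complexity at fixed accuracy by one power of the rank.

## 1 INTRODUCTION

One-step generative models replace the numerical integration of a probability flow by a learned flow map (Song et al., 2023; Boffi et al., 2024; Geng et al., 2025). Anonymous (2026), called *the source paper* below, studies training by the transport loss. Its main result, Theorem 6.6, concerns mixtures of $K$ Gaussians of rank $d^*$ in $\mathbb R^d$. With $m$ layers and $n$ samples, the empirical risk minimizer has loss

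$$\widetilde O\left(\frac{(d^*)^4}{m^2}+\frac{(d^*)^4dmK}{n}\right).$$

The original proof works component by component. It bounds the projections of the input onto the component subspaces under the exact noised law. It then transfers these bounds to numerical states through a $\chi^2$ comparison of posteriors, and differentiates the component formulas and softmax weights twice. This raises a question: *Can the posterior be controlled directly at the numerical states?*

It can. After rescaling, every state is the initial noise plus a vector of size about $\sqrt{d^*}$, and nothing else about its law is needed.

### 1.1 CONTRIBUTIONS

**One posterior estimate.** Lemma A.1 bounds the denoiser and two of its derivatives near pure noise. It replaces Lemmas C.1 and C.2 of the source paper and the couplings in its Lemmas C.3 and C.4. The proof has no component subspaces, no comparison of two posteriors, and no comparison with an exact trajectory.

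**A short proof of the full theorem.** We differentiate the network once and use the resulting recursion for approximation, moments, and covering. The source paper derives three such recursions, its equations (21), (26), and (29). Our proof has three lemmas and uses no result of that paper.

**Two by-products.** The approximation bound extends beyond Gaussian mixtures. The sample complexity at fixed accuracy improves from $\widetilde O(Kd(1+d^*)^6)$ to $\widetilde O(Kd(1+d^*)^5)$.

## 2 RELATED WORK

**Statistical Analyses of Flow Maps.** The source paper contains the only earlier proof of the theorem that we know. We keep its division into approximation, covering, and truncation. We also keep four of its devices: the Taylor defect of an Euler step, the covariance bound with an integrable singularity, the comparison of states with the noise, and a logarithmic code for small weights. Yakovlev (2026) and Wang et al. (2026) prove nonparametric rates for other objectives and architectures. Our rescaling is the data-prediction form of DDIM (Song et al., 2021; Lu et al., 2022), and Wang et al. (2026) use the same coordinates for MeanFlow.

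**Posterior Estimates in Gaussian Channels.** Writing denoiser derivatives as posterior moments is standard; see, for example, Gatmiry et al. (2026). Chen et al. (2026, Proposition E.8) and Gao & Jiao (2026) control posterior exponential moments when the observation follows the noised prior. Here each layer has its own prior, and its input need not follow that law. We bound the numerator of Bayes' formula in expectation and the denominator by Jensen's inequality. This device comes from the theory of posterior contraction (Ghosal et al., 2000). Our contribution is to apply it under pure noise, which serves as one reference law for all layers and parameters.

## 3 PRELIMINARIES

**Notation.** Fix $0<\epsilon<1$, and put $\mathcal T_\epsilon=\{(r,t):\epsilon\le r\le t\le1\}$ and $\kappa=1+d^*$. We write $|\cdot|$ for the Euclidean norm and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The letter $C$ denotes positive constants that depend only on $\epsilon$ and on $R_\lambda,R_\mu,L$ below.

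**Mixture Velocities.** A parameter $\vartheta=\{\pi_k,\mu_k,U_k,\Lambda_k\}_{k=1}^K$ defines the law $q_\vartheta=\sum_k\pi_k\mathcal N(\mu_k,U_k\Lambda_kU_k^\top)$ on $\mathbb R^d$. Here $\pi$ is a probability vector, possibly with zero entries, $U_k\in\mathbb R^{d\times d^*}$ has orthonormal columns, and $\Lambda_k\succeq0$ is diagonal. For independent $\xi_0\sim q_\vartheta$ and $\eta\sim\mathcal N(0,I_d)$, let $\xi_s=(1-s)\xi_0+s\eta$. The velocity is

$$v_\vartheta(\xi,s)=\mathbb E[\eta-\xi_0\mid\xi_s=\xi]=\frac{\xi-\mathbb E[\xi_0\mid\xi_s=\xi]}{s}.$$

The data have law $q_{\theta^*}$.

**Network and Loss.** Let $\theta=(\theta_1,\dots,\theta_m)$ be a list of such parameters. With $\Delta=(t-r)/m$ and $\tau_i=r+i\Delta$, define

$$\Psi_m=\xi,\qquad\Psi_{i-1}=\Psi_i-\Delta v_{\theta_i}(\Psi_i,\tau_i),\qquad\Phi_\theta(\xi,r,t)=\Psi_0.$$

Put $\mathcal D=\partial_t+v_{\theta^*}(\xi,t)\cdot\nabla_\xi$ and $f_\theta=|\mathcal D\Phi_\theta|^2$. Let $P$ be the law of $(\xi,r,t)$, where $(r,t)$ has any distribution $\nu$ on $\mathcal T_\epsilon$ and, given $(r,t)$, the input $\xi$ has the law of $\xi_t$ under $\theta^*$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. The transport loss is $\mathcal L_{\rm tr}(\theta)=Pf_\theta$, and $\hat\theta$ minimizes $P_nf_\theta$ over a class $\Theta_m$.

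**Assumption 3.1** (Assumption 6.4 and realizability in the source paper)**.** The class $\Theta_m$ contains $\theta_{\rm or}=(\theta^*,\dots,\theta^*)$. Every layer $\vartheta$ of every $\theta\in\Theta_m$ is *admissible*, meaning that

$$|\mu_k|\le R_\mu,\qquad\Lambda_k\preceq R_\lambda I_{d^*},\qquad D_\xi v_\vartheta\succeq-LI_d\ \text{ on }\mathbb R^d\times[\epsilon,1].$$

## 4 FLOW MAP LEARNING NEAR PURE NOISE

### 4.1 THE RESCALED NETWORK

Set $u=\xi/s$ and $c=1/s-1\in[0,\bar c]$, where $\bar c=1/\epsilon-1$. Since $\xi_s/s=\eta+c\xi_0$, posterior expectations and the denoiser are

$$\langle g\rangle=\frac1Z\int g(x)\,e^{c\,u\cdot x-c^2|x|^2/2}\,q_\vartheta(\mathrm dx),\qquad M^\vartheta(u,c)=\langle x\rangle,\tag{1}$$

where $Z$ is the normalizing constant. Gaussian tails justify differentiation under the integral. We have $v_\vartheta=u-M^\vartheta/s$, so $D_\xi v_\vartheta=I_d/s-D_uM^\vartheta/s^2$. Admissibility therefore gives

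$$0\preceq D_uM^\vartheta=c\operatorname{Cov}(x)\preceq(1+L)I_d,\tag{2}$$

with the covariance taken under (1).

Put $u_i=\Psi_i/\tau_i$, $c_i=1/\tau_i-1$, and $h_i=c_{i-1}-c_i=\Delta/(\tau_i\tau_{i-1})$. Write $M_i$, $D_uM_i$, $\partial_cM_i$ for $M^{\theta_i}$ and its partial derivatives at $(u_i,c_i)$. Dividing the Euler update by $\tau_{i-1}$ gives

$$u_{i-1}=u_i+h_iM_i,\qquad\Phi_\theta=ru_0.\tag{3}$$

Let a dot denote $\mathcal D$. Then $\mathcal D\Phi_\theta=r\dot u_0$, and with $G_i=I_d+h_iD_uM_i$,

$$\dot u_{i-1}=G_i\dot u_i+\dot h_iM_i+h_i\dot c_i\,\partial_cM_i,\qquad\dot u_m=\dot c_mM^{\theta^*}(u_m,c_m).\tag{4}$$

From $\dot\Delta=1/m$, $\dot\tau_i=i/m$, $\tau_i\ge\epsilon$, and (2), we get

$$h_i+|\dot h_i|\le C/m,\qquad|\dot c_i|\le C,\qquad\dot c_0=0,\qquad\|G_i\|_{\rm op}\le1+C/m.\tag{5}$$

### 4.2 LEARNING GUARANTEES

The following are Theorems 6.5 and 6.6 of the source paper.

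**Theorem 4.1** (Approximation)**.** *Under Assumption 3.1, $\inf_{\Theta_m}\mathcal L_{\rm tr}\le\mathcal L_{\rm tr}(\theta_{\rm or})\le C(1+d^*)^4/m^2$.*

**Theorem 4.2** (Learning bound)**.** *Suppose Assumption 3.1 holds, $n\ge2$, and $0<\delta<1/2$. Put $P_m=mK(d+1)(d^*+1)$ and $S_n=1+d^*+\log(8n/\delta)$. Then, with probability at least $1-\delta$,*

$$\mathcal L_{\rm tr}(\hat\theta)\le C\frac{(1+d^*)^4}{m^2}+C\frac{S_n^3}{n}\Big(P_m\log(CnP_mKS_n)+\log(8/\delta)\Big).$$

*Proof sketch.* At distance about $\sqrt\kappa$ from the noise $\eta$, the denoiser and its first two derivatives have size at most about $\kappa^{1/2}$, $\kappa^{3/2}$, and $\kappa^2/\sqrt c$. By (3), all states stay within that distance. Recursion (4) then bounds the moments of every loss, and a Taylor expansion in (4) bounds the oracle loss. A parameter grid and a Chernoff bound finish the argument. Appendix A gives the complete proof. □

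**Remark 4.3.** In Theorem 4.2, the factor $S_n^3$ can be replaced by $S_n^2+S_n^3/m^2$ (Appendix A.4). For fixed accuracy and $m\asymp\kappa^2$, it thus suffices to have $\widetilde O(Kd\kappa^5)$ samples. Remark 6.7 of the source paper gives $\widetilde O(Kd\kappa^6)$.

**Remark 4.4.** The proof of Theorem 4.1 uses only (2) and the exponential moment (8) below. It applies to every data law with these two properties, whether or not it is a mixture.

## 5 CONCLUSION

The polynomial learning bound rests on two facts: the rescaled states stay close to the initial noise, and the posterior has small moments near that noise. The mixture formula is needed only to cover the parameter class. We do not know whether the remaining powers of $d^*$ are optimal.

# Appendix

## A PROOFS IN SECTION 4

### A.1 PRELIMINARY ESTIMATES

Say that a random vector $Y$ has *order $a$* if $\|Y\|_p\le C(\kappa+p)^a$ for all $p\ge1$. Orders add under products, by Cauchy–Schwarz. They are preserved by weighted sums of total weight at most $C$, by Minkowski's inequality.

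We use three elementary facts. First, for $Y\ge0$ and $p\ge1$,

$$\|Y\|_p\le p+\log\mathbb Ee^Y.\tag{6}$$

To see this, apply $z_+^p\le p^pe^z$ to $z=Y-\log\mathbb Ee^Y$. Second, since $(1+C/m)^m\le e^C$, nonnegative sequences satisfy

$$a_{i-1}\le(1+C/m)a_i+b_i\quad(1\le i\le m)\quad\Longrightarrow\quad\max_ia_i\le C\Big(a_m+\sum_ib_i\Big).\tag{7}$$

Third, for admissible $\vartheta$ and $\alpha_0=1/(8R_\lambda)$,

$$\int e^{\alpha_0|x|^2}q_\vartheta(\mathrm dx)\le e^{C\kappa}.\tag{8}$$

Indeed, in each component $|x|^2\le2R_\mu^2+2R_\lambda|\eta'|^2$ with $\eta'\sim\mathcal N(0,I_{d^*})$, and $\mathbb Ee^{|\eta'|^2/4}=2^{d^*/2}$. By (6) and (8), a sample from $q_\vartheta$ has order $1/2$.

**Lemma A.1** (The denoiser near pure noise)**.** *Fix an admissible $\vartheta$ and $c\in[0,\bar c]$. Let $\eta\sim\mathcal N(0,I_d)$, and let $y,b$ be random vectors of order $1/2$, which may depend on $\eta$ in any way. Put*

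$$\varphi(z)=M^\vartheta(\eta+y+zb,\ c+z).$$

*Then $\varphi(0)$, $\varphi'(0)$, and $\sqrt c\,\varphi''(0)$ have orders $1/2$, $3/2$, and $2$, respectively.*

*Proof.* Write $q=q_\vartheta$, take the posterior (1) at $(\eta+y,c)$, and let $w(x)=|x|^2+|\eta\cdot x|$.

*Step 1: posterior moments.* Choose a constant $\alpha>0$ with $2\alpha(1+\bar c+\alpha)\le\alpha_0$, and set

$$A=\int e^{2\alpha w(x)+c\,\eta\cdot x-c^2|x|^2/2}\,q(\mathrm dx).$$

For fixed $x$ we have $\mathbb Ee^{2\alpha|\eta\cdot x|+c\,\eta\cdot x}\le2e^{(c+2\alpha)^2|x|^2/2}$. The term $c^2|x|^2/2$ cancels, and (8) gives

$$\mathbb EA\le2\int e^{2\alpha(1+c+\alpha)|x|^2}q(\mathrm dx)\le e^{C\kappa}.$$

Since $c\,y\cdot x\le\alpha w(x)+C|y|^2$, the numerator in Bayes' formula satisfies

$$Z\langle e^{\alpha w}\rangle\le e^{C|y|^2}A.$$

For the denominator, let $\bar x$ be the mean of $q$, so that $|\bar x|^2\le\int|x|^2\mathrm dq\le C\kappa$. Jensen's inequality gives

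$$-\log Z\le-c(\eta+y)\cdot\bar x+\frac{c^2}2\int|x|^2\mathrm dq\le C\big(\kappa+|y|^2+|\eta\cdot\bar x|\big).$$

Applying (6) to $\alpha w$ under the posterior now yields

$$\langle w^4\rangle^{1/4}\le C\big(\kappa+|y|^2+|\eta\cdot\bar x|+\log(1+A)\big).$$

Every term on the right has order $1$: the variable $\eta\cdot\bar x$ is a centered Gaussian of variance at most $C\kappa$, and (6) applies to $\log(1+A)$. Hence

$$V=1+\langle w^4\rangle^{1/4}+|y|^2+|b|^2$$

has order $1$.

*Step 2: derivatives.* Along the line defining $\varphi$, the exponent in (1) has first and second derivatives

$$\ell_1=(\eta+y+cb)\cdot x-c|x|^2,\qquad\ell_2=2b\cdot x-|x|^2$$

at $z=0$. Both are at most $C(w+|y|^2+|b|^2)$ in absolute value, so their posterior $L^4$ norms are at most $CV$. Differentiating (1) gives

$$\varphi'(0)=\operatorname{Cov}(x,\ell_1),\qquad\varphi''(0)=\operatorname{Cov}\big(x,\ \ell_2+(\ell_1-\langle\ell_1\rangle)^2\big).$$

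Let $\sigma^2=\|\operatorname{Cov}(x)\|_{\rm op}$. Cauchy–Schwarz in each unit direction gives $|\operatorname{Cov}(x,g)|\le\sigma\langle g^2\rangle^{1/2}$ for scalar $g$. Therefore

$$|\varphi(0)|\le V^{1/2},\qquad|\varphi'(0)|\le C\sigma V,\qquad|\varphi''(0)|\le C\sigma V^2.\tag{9}$$

The lemma follows because $\sigma^2\le\langle|x|^2\rangle\le V$, and $c\sigma^2\le1+L$ by (2). □

**Lemma A.2** (Moments along the network)**.** *Fix $\theta\in\Theta_m$ and $(r,t)\in\mathcal T_\epsilon$. Let $\xi=(1-t)\xi_0+t\eta$ with $\xi_0\sim q_{\theta^*}$. Then $y_i=u_i-\eta$ and $M_i$ have order $1/2$, and $f_\theta$ has order $3$.*

*Proof.* We have $y_m=c_m\xi_0$, and (2), (3), and (5) give

$$|y_{i-1}|\le(1+C/m)|y_i|+(C/m)\,|M^{\theta_i}(\eta,c_i)|.$$

By (7) and Lemma A.1 with $y=b=0$, every $y_i$ has order $1/2$. Now apply Lemma A.1 with $y=y_i$ and $b=0$. It shows that $M_i$ and $\dot u_m$ have order $1/2$, and that $\partial_cM_i$ has order $3/2$. Finally, (4), (5), and (7) give

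$$\max_i|\dot u_i|\le C\Big(|\dot u_m|+\frac1m\sum_{i=1}^m|M_i|+\sum_{i=1}^mh_i|\partial_cM_i|\Big).\tag{10}$$

The right side has order $3/2$, and $f_\theta=r^2|\dot u_0|^2$. □

### A.2 PROOF OF THEOREM 4.1

*Proof.* Fix $(r,t)$ and take $\theta=\theta_{\rm or}$. Every layer then uses $M=M^{\theta^*}$, and we also write $M_0=M(u_0,c_0)$. Put

$$E_i=\dot u_i-\dot c_iM_i,\qquad\varphi_i(z)=M(u_i+zM_i,\ c_i+z).$$

Then $E_m=0$ and $E_0=\dot u_0$. Moreover, $\varphi_i(0)=M_i$, $\varphi_i(h_i)=M_{i-1}$, and $\varphi_i'(0)=(D_uM_i)M_i+\partial_cM_i$. Since $\dot c_i+\dot h_i=\dot c_{i-1}$, recursion (4) reads

$$\dot u_{i-1}=G_iE_i+\dot c_{i-1}\varphi_i(0)+h_i\dot c_i\varphi_i'(0).$$

Subtracting $\dot c_{i-1}\varphi_i(h_i)$ gives

$$E_{i-1}=G_iE_i-\dot c_{i-1}\big[\varphi_i(h_i)-\varphi_i(0)-h_i\varphi_i'(0)\big]-h_i\dot h_i\varphi_i'(0).$$

By Taylor's formula, the bracket has norm at most $h_i\int_0^{h_i}|\varphi_i''(z)|\,\mathrm dz$.

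For $z\in[0,h_i]$, Lemma A.2 allows us to apply Lemma A.1 with $c=c_i+z$, $y=y_i+zM_i$, and $b=M_i$. This gives $\|\varphi_i'(0)\|_2\le C\kappa^{3/2}$ and, for $z>0$, $\|\varphi_i''(z)\|_2\le C\kappa^2/\sqrt{c_i+z}$. By (5), (7), and Minkowski's inequality,

$$\|\dot u_0\|_2\le C\sum_{i=1}^m\left(\frac{\kappa^2}m\int_{c_i}^{c_{i-1}}\frac{\mathrm dc}{\sqrt c}+\frac{\kappa^{3/2}}{m^2}\right)\le\frac{C\kappa^2}m.$$

Square this bound and average over $(r,t)\sim\nu$. □

### A.3 PROOF OF THEOREM 4.2

**Lemma A.3** (Covering)**.** *For $R\ge1$ and $0<\zeta\le1$, the class $\Theta_m$ splits into $N$ nonempty cells, with $\log N\le CP_m\log(2dKR/\zeta)$, such that $|f_\theta-f_{\theta'}|\le\zeta$ on $\{|\xi|\le R\}\times\mathcal T_\epsilon$ whenever $\theta,\theta'$ share a cell.*

*Proof.* Let $\Pi$ denote quantities of the form $(2dKR)^C$, where $C$ may change between occurrences.

*Step 1: one layer.* Put $F_k=U_k\Lambda_k^{1/2}$ and $Q_k=(I_d+c^2F_kF_k^\top)^{-1}$. Gaussian conditioning gives $M^\vartheta=\sum_k\gamma_k\hat x_k$, where

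$$\hat x_k=\mu_k+cF_kF_k^\top Q_k(u-c\mu_k),\qquad\gamma_k=\frac{\pi_ke^{g_k}}{T},\qquad T=\sum_j\pi_je^{g_j},$$

$$g_k=\tfrac12\log\det Q_k-\tfrac12(u-c\mu_k)^\top Q_k(u-c\mu_k).$$

In particular $|M^\vartheta|\le C(1+|u|)$. By (3) and (7), all states satisfy $|u_i|\le CR$ when $|\xi|\le R$.

Consider the convex set of all $(u,c,(\mu_k,F_k)_k)$ with $|u|\le CR$, $c\in[0,\bar c]$, $|\mu_k|\le R_\mu$, and $\|F_k\|_{\rm op}^2\le R_\lambda$. Call a function on this set *tame* if it is bounded by $\Pi$ and $\Pi$-Lipschitz. A product of two tame functions is tame, as is a sum of at most $\Pi$ of them. We have $I_d\preceq Q_k^{-1}\preceq CI_d$, and every partial derivative $\partial$ obeys

$$\partial Q_k=-Q_k\,\partial(Q_k^{-1})\,Q_k,\qquad\partial\log\det Q_k=-\operatorname{tr}\big(Q_k\,\partial(Q_k^{-1})\big),$$

$$\partial\gamma_k=\gamma_k\Big(\partial g_k-\sum_j\gamma_j\partial g_j\Big).$$

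The first two identities show that $Q_k$ and $\log\det Q_k$ are tame, and then that $\hat x_k$, $g_k$, and their first derivatives are tame. The third shows that $\gamma$ is tame, uniformly in $\pi$. It also shows that

$$J=(M^\vartheta,D_uM^\vartheta,\partial_cM^\vartheta)$$

is a quadratic polynomial in $\gamma$ whose coefficients are tame and do not involve $\pi$. So $J$ is tame.

To handle the weights, let $H\le\Pi$ bound all the $|g_k|$ on this set, and put $a_k=\log(\pi_k+e^{-2H})\in[-2H,1]$. Suppose only the weights change, with $|a_k-a_k'|\le\beta\le1$ for all $k$. Since $T\ge e^{-H}$,

$$|\pi_k-\pi_k'|e^{g_k}\le2\beta(\pi_k+e^{-2H})e^{g_k}\le4\beta T.$$

Hence $\sum_k|\gamma_k-\gamma_k'|\le(2/T)\sum_k|\pi_k-\pi_k'|e^{g_k}\le8K\beta$. Call $(a_k,\mu_k,F_k)_k$ the *code* of the layer. We have shown that changing each coordinate of the code by at most $\beta$ changes $J$ by at most $\Pi\beta$.

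*Step 2: the network.* Let $\theta,\theta'\in\Theta_m$ have codes within $\beta$ in every coordinate. The two networks share $u_m$ and $\dot u_m$. Subtracting their recursions (3) and using (2) gives

$$|u_{i-1}-u_{i-1}'|\le(1+C/m)|u_i-u_i'|+\Pi\beta/m.$$

By (7), $|u_i-u_i'|\le\Pi\beta$. So the two values of $J$ at layer $i$, each taken at its own state, differ by at most $\Pi\beta$. Also $|\dot u_i|,|\dot u_i'|\le\Pi$ by (10). Subtracting the recursions (4) now gives

$$|\dot u_{i-1}-\dot u_{i-1}'|\le(1+C/m)|\dot u_i-\dot u_i'|+\Pi\beta/m.$$

By (7) again, $|\dot u_0-\dot u_0'|\le\Pi\beta$, and so $|f_\theta-f_{\theta'}|\le\Pi\beta$.

The code of a network has $mK(1+d+dd^*)\le P_m$ coordinates, each in an interval of length at most $\Pi$. A grid of mesh $\beta=\zeta/\Pi$ gives the required cells. □

*Proof of Theorem 4.2. Step 1: truncation.* Let $p=2\log(8n/\delta)$. Under $P$, Lemma A.2 gives $\|f_\theta\|_p\le CS_n^3$, and we also have $\|\xi\|_p\le C\sqrt{d+p}$. Choose $B=CS_n^3\ge1$ and $R=C\sqrt{d+p}\ge1$ so that $B\ge e\sup_\theta\|f_\theta\|_p$ and $R\ge e\|\xi\|_p$. Define

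$$\bar f_\theta=\min(f_\theta,B)\,\mathbf 1_{\{|\xi|\le R\}}.$$

Markov's inequality and Cauchy–Schwarz give, for every $\theta$,

$$P(f_\theta\ne\bar f_\theta)\le2e^{-p},\qquad Pf_\theta-P\bar f_\theta\le\|f_\theta\|_2\sqrt{2e^{-p}}\le B/n.\tag{11}$$

Apply Lemma A.3 with $\zeta=1/n$, and pick one parameter from each cell. Call their truncated losses $\psi_1,\dots,\psi_N$. Every $\bar f_\theta$ is uniformly within $1/n$ of some $\psi_j$. Since $d\le P_m$ and $p\le2S_n$, we have $\log N\le CP_m\log(CnP_mKS_n)$.

*Step 2: concentration.* On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. By independence, every function $0\le\psi\le B$ thus satisfies

$$\mathbb E\,e^{n(P\psi/2-P_n\psi)/B}\le1,\qquad\mathbb E\,e^{n(P_n\psi-2P\psi)/B}\le1.$$

Put $\Gamma=(B/n)\log(4N/\delta)\ge B/n$. Use Markov's inequality with the first bound for each $\psi_j$, and with the second for $\bar f_{\theta_{\rm or}}$. By (11), $f_{\theta_{\rm or}}=\bar f_{\theta_{\rm or}}$ on the whole sample except with probability at most $2ne^{-p}$. So, outside an event of probability at most $\delta/4+\delta/4+2ne^{-p}\le\delta$,

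$$P\psi_j\le2P_n\psi_j+2\Gamma\quad\text{for all }j,\qquad P_nf_{\theta_{\rm or}}\le2Pf_{\theta_{\rm or}}+\Gamma.$$

Choose $\psi_j$ within $1/n$ of $\bar f_{\hat\theta}$. Using (11), the inequality $\bar f_{\hat\theta}\le f_{\hat\theta}$, and the minimality of $\hat\theta$, we obtain

$$\begin{aligned}Pf_{\hat\theta}&\le P\psi_j+2\Gamma\le2P_n\psi_j+4\Gamma\le2P_nf_{\hat\theta}+6\Gamma\\&\le2P_nf_{\theta_{\rm or}}+6\Gamma\le4Pf_{\theta_{\rm or}}+8\Gamma.\end{aligned}$$

Theorem 4.1 and the bounds on $B$ and $\log N$ complete the proof. □

### A.4 PROOF OF REMARK 4.3

*Proof.* By (9) and (2), $\sqrt{c_i}\,\partial_cM_i$ has order $1$. If $\Delta=0$, the last sum in (10) vanishes. Otherwise $\Delta\le h_i\le\Delta/\epsilon^2$, so $c_i\ge(m-i)\Delta$ and

$$\sum_{i=1}^{m-1}\frac{h_i}{\sqrt{c_i}}\le C\sqrt{m\Delta}\le C.$$

Thus the right side of (10) has order $1$, apart from the single term $h_m|\partial_cM_m|$. That term has $L^p$ norm at most $C(\kappa+p)^{3/2}/m$. Consequently, for all $p\ge1$,

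$$\|f_\theta\|_p\le C(\kappa+p)^2+C(\kappa+p)^3/m^2.$$

The proof of Theorem 4.2 therefore applies with $B=C(S_n^2+S_n^3/m^2)$. □
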